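# Resolution Trees of Linear CNF Formulas: A Tight Trade-off Between Size and Clause Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CNF formula is *linear* if no two clauses share more than one variable. Scheder proved that every resolution tree of an unsatisfiable linear $k$-CNF formula has at least $2^{2^{k/2-1}}$ leaves, and that the formula has tower size if the tree uses no clause twice. We show that these phenomena are the two ends of one trade-off. For $16\le r\le 2^{2^k}$, the smallest linear $k$-CNF formula having a resolution tree that uses each clause at most $r$ times has size a tower of twos of height
$$k-\log\log r\pm O(\log\log\log r).$$
In particular, for large $k$, every resolution tree of an unsatisfiable linear $k$-CNF formula has at least $2^{2^k/k^{41}}$ leaves, which is optimal up to the power of $k$. The lower bounds also hold for weakly linear formulas. They concern treelike resolution only.

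## 1. Introduction

How often must a proof of unsatisfiability return to the same constraint? Sometimes not at all: the formula consisting of all $2^k$ clauses over $k$ variables is refuted by a tree that looks at each clause once. If clauses may barely overlap, such economy forces the formula to be enormous. We determine how this price falls as more repetition is allowed.

A *clause* is a set of literals on distinct variables, and a *$k$-CNF formula* is a set of clauses with $k$ literals each. Its *size* $|F|$ is the number of clauses. A formula is *linear* if distinct clauses share at most one variable, and *weakly linear* if they share at most one literal. Linear formulas are weakly linear.

Logarithms are binary. Let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(h+1)=2^{\mathrm{tower}(h)}$. Real arguments are rounded down, and negative arguments give $1$. Let $\log^* k$ be the least integer $h\ge0$ with $\mathrm{tower}(h)\ge k$.

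Unsatisfiable linear formulas need not be huge, as a probabilistic construction shows.

**Theorem 1.1** (Scheder [9]). *For every $k\ge1$ there is an unsatisfiable linear $k$-CNF formula with at most $4k^24^k$ clauses and at most $2k^22^k$ variables.*

The bound on the variables can be read off the proof in [9, Section 2].

### 1.1. Resolution Trees

Suppose $u$ is the only literal with $u\in C$ and $\bar u\in D$. Then $(C\setminus\{u\})\cup(D\setminus\{\bar u\})$ is the *resolvent* of $C$ and $D$, and the variable of $u$ is the *pivot*. A *resolution tree* for $F$ is a binary tree with a clause at each node. The leaves carry clauses of $F$, each inner node carries the resolvent of its children, and the root carries the empty clause. Only unsatisfiable formulas have resolution trees, and an unsatisfiable formula on $n$ variables has one with at most $2^n$ leaves.

The *multiplicity* of a resolution tree is the largest number of leaves that carry the same clause. Trees of multiplicity $1$ are called *strict*.

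**Theorem 1.2** (Scheder [9]). *Let $F$ be an unsatisfiable weakly linear $k$-CNF formula, $k\ge2$.*

1. *Every resolution tree for $F$ has at least $2^{2^{k/2-1}}$ leaves.*
2. *If $F$ has a strict resolution tree, then $|F|$ is at least a tower of height $k-O_\epsilon(1)$ with base $2-\epsilon$, for any fixed $0<\epsilon<1/2$.*

Two questions remain. The formulas of Theorem 1.1 have trees with at most $2^{2k^22^k}$ leaves, so is the right second exponent $k/2$ or $k$? And how much reuse does it take to bring the tower down? Our main theorem answers both.

**Theorem 1.3.** *There is a constant $c$ with the following property. Let $k,r\ge1$ be integers and $\ell=\log\log\max(r,4)$.*

1. *Every weakly linear $k$-CNF formula with a resolution tree of multiplicity at most $r$ has at least $\mathrm{tower}(k-\ell-40\log\ell-c)$ clauses.*
2. *If $\ell\le k$, there is a linear $k$-CNF formula with at most $\mathrm{tower}(k-\ell+3\log\ell+7)$ clauses that has a resolution tree of multiplicity at most $r$.*

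Roughly speaking, removing one level of the tower costs a squaring of $r$. Using each clause $2^k$ times removes only $O(\log k)$ levels. Even $2^{2^{0.99k}}$ uses leave a tower of height about $k/100$.

**Corollary 1.4.** *For all sufficiently large $k$, every resolution tree for a weakly linear $k$-CNF formula has at least $2^{2^k/k^{41}}$ leaves.*

*Proof.* Let the tree have $S$ leaves. Apply Theorem 1.3 with $r=S$ to the clauses that occur at its leaves. If $\ell\ge k$ we are done. Otherwise $S<2^{2^k}\le\mathrm{tower}(\log^*k+2)$. Hence $k-\ell-40\log k-c<\log^*k+3$, so $\ell\ge k-41\log k$ for large $k$. ∎

By Theorem 1.1, this is optimal up to the power of $k$, which we have not tried to optimize. The corollary also bounds the running time of splitting (DPLL) algorithms without clause learning on every unsatisfiable weakly linear $k$-CNF formula.

### 1.2. Related Work

The closest work is [9], and we know of no published improvement of Theorem 1.2. Its first part is proved by a uniform random walk down the tree, and its second part by an induction on cliques. We keep the random walk but steer it. Our upper bound combines Theorem 1.1 with the recursive construction of Porschen, Speckenmeyer and Zhao [6] and Scheder [8, 9]. The main work is the lower bound.

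Three further ideas come from elsewhere. Treating nearly violated clauses together, and showing that they form small connected clusters, goes back to Beck [3]. The new difficulty here is that the formula has unbounded degree and the tree picks its queries adaptively. Lemma 3.4 is a one-sided local lemma, of the kind used by Pegden [5], Miller [4] and Rosenfeld [7]. Finally, counting pairs of ancestors on tower-growing scales appears in the lower bound of Alon, Kostochka, Reiniger, West and Zhu [2, Theorem 4.1] for augmented trees of large girth; see also Alon [1].

## 2. The Upper Bound

The recursive construction preserves multiplicity.

**Lemma 2.1.** *If a linear $j$-CNF formula with at most $M$ clauses has a resolution tree of multiplicity at most $r$, then so does a linear $(j+1)$-CNF formula with at most $M2^M$ clauses.*

*Proof.* After deleting unused clauses and decreasing $M$, we may assume that the clauses are $C_1,\dots,C_M$ and that each occurs in the tree. Take new variables $z_1,\dots,z_M$. For each of the $2^M$ clauses $D$ on all these variables, take a copy of the formula on fresh variables, and add to the copy of $C_i$ the literal of $D$ on $z_i$.

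Clauses in the same copy receive different new variables, and clauses in different copies share at most one $z_i$. So the union is linear. In the copy belonging to $D$, the old tree now derives $D$. Resolve these $2^M$ clauses along a complete binary tree, using each once. ∎

*Proof of Theorem 1.3(2).* Note that $4M\le\mathrm{tower}(h)$ implies $4M2^M\le2^{4M}\le\mathrm{tower}(h+1)$. Let $j=\lfloor\ell-2\log\ell\rfloor-1$.

If $j\le0$, start from the formula consisting of the empty clause and apply Lemma 2.1 $k$ times. The size is at most $\mathrm{tower}(k+2)$, which suffices because $\ell-2\log\ell<2$.

If $j\ge1$, then $2j^22^j\le2^\ell=\log r$. So the $j$-CNF formula of Theorem 1.1 has a tree with at most $r$ leaves. Its size $M$ satisfies $4M\le2^{8j}\le\mathrm{tower}(\log^*j+4)$. Applying Lemma 2.1 $k-j$ times gives a tower of height at most
$$k-j+\log^*j+4\le k-\ell+3\log\ell+7.\qquad∎$$

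## 3. Proof of the Lower Bound

We prove the following form of Theorem 1.3(1).

**Theorem 3.1.** *There is a constant $J_0$ such that the following holds for all integers $k\ge J\ge J_0$. If a weakly linear $k$-CNF formula $F$ has a resolution tree $T$ of multiplicity at most $r$, where $8\log r\le\lfloor2^J/J^{40}\rfloor$, then $|F|\ge\mathrm{tower}(k-J)$.*

To deduce Theorem 1.3(1), take $J=\lceil\ell+40\log\ell\rceil+c_0$ for a large constant $c_0$. Then $J\le(c_0+42)\ell$, so $2^J/J^{40}\ge16\cdot2^\ell\ge16\log r$. If $J>k$ there is nothing to prove.

From now on $J$ is sufficiently large, and
$$s=\lceil3\log J\rceil,\qquad m=\lfloor J/s\rfloor,\qquad w=\lfloor2^J/J^{40}\rfloor,\qquad\gamma=2(1-J^{-2}).$$

Here is the idea. We walk down $T$, assigning variables nearly at random, until we reach a leaf. Its clause is false, and we ask when its literals became false. Two literals determine a clause, and that clause labels at most $r$ leaves. So the walk can get rid of a clause within about $\log r+\log b$ rounds after two of its literals have become false $b$ rounds apart. This forces the ages of the old literals in the final clause to grow like a tower. To ensure that all but $J$ of its literals are old, we satisfy clauses just before they run out of variables.

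### 3.1. The Walk

Given a partial assignment, start at the root of $T$. At a node whose pivot is assigned, move to the child containing the false literal of the pivot. This ends at a leaf or at a node with an unassigned pivot, which we call the *current node*. By induction along the path, its clause is false.

A leaf is *consistent* if the path to it obeys this rule at every node with an assigned pivot. All consistent leaves lie in the subtree of the current node.

We build an assignment in rounds $f=1,2,\dots$, starting from the empty one. In round $f$, a variable is *live* if it was not assigned before round $f-w$. A clause of $F$ is *protected* if, at the start of the round, it has no true literal and at least $J$ live variables. Round $f$ goes as follows.

1. If the current node is a leaf, stop. Otherwise let $y$ be its pivot, and set $V_f=\{y\}$ and $X_f=\emptyset$.
2. While $|X_f|<m$ and some protected clause not in $X_f$ has fewer than $s$ unassigned variables outside $V_f$, take the first such clause in a fixed order. Add it to $X_f$, and add its unassigned variables to $V_f$.
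3. If $|X_f|=m$, *abort*. Otherwise assign $V_f$ uniformly at random among the assignments that satisfy all clauses of $X_f$.

The set $V_f$ is thus chosen before any of its values are drawn.

**Lemma 3.2.**

1. *At the start of each round, every protected clause has at least $s$ unassigned variables.*
2. *$|V_f|\le J$.*
3. *If round $f$ reaches step 3 and does not abort, then, given the earlier rounds, any $p\ge1$ variables of $V_f$ take prescribed values with probability at most $\gamma^{-p}$.*

*Proof.* Statement 2 holds because $|V_f|\le1+m(s-1)\le J$. Statement 1 is clear in round $1$. Suppose it holds in round $f$. Then each clause of $X_f$ has at least $s$ variables in $V_f$. A uniform assignment to $V_f$ therefore satisfies all of $X_f$ with probability at least $1-m2^{-s}\ge1-J^{-2}$. So step 3 is well defined, and the probability in statement 3 is at most $2^{-p}/(1-J^{-2})\le\gamma^{-p}$.

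A clause protected in round $f+1$ was also protected in round $f$. It was not in $X_f$, since it has no true literal. Hence it had at least $s$ unassigned variables outside $V_f$, which gives statement 1 for round $f+1$. ∎

The next lemma is the heart of the argument. We prove it in Section 4.

**Lemma 3.3.** *Given any outcome of the rounds before round $f-w$, the walk aborts in round $f$ with probability at most $w^{-2}$.*

The walk may be far longer than $w^2$ rounds, so a union bound does not suffice. We use the following instead.

**Lemma 3.4.** *Consider a random process that runs in rounds. Let $0<\theta<1$. For $i$ in a countable index set, let $d_i\ge1$ be integers and $p_i\ge0$ reals with $\sum_ip_i\theta^{-d_i}\le1-\theta$. For each $f\ge1$, let $B_{f,i}$ be an event determined by the first $f$ rounds. Suppose it has probability at most $p_i$ given any outcome of the first $\max(f-d_i,0)$ rounds. Then for every $N$, with positive probability no $B_{f,i}$ with $f\le N$ occurs.*

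*Proof.* Let $P_f$ be the probability that no $B_{f',i}$ with $f'\le f$ occurs, so $P_0=1$. We show $P_f\ge\theta P_{f-1}$ by induction. The hypothesis gives $P_{\max(f-d_i,0)}\le\theta^{-d_i}P_{f-1}$. Therefore
$$P_f\ge P_{f-1}-\sum_ip_iP_{\max(f-d_i,0)}\ge\theta P_{f-1}.\qquad∎$$

### 3.2. Old Literals

*Proof of Theorem 3.1.* For integers $b\ge0$, let $d(b)=\lceil w/2+4\log(b+1)\rceil$. Let $Z_{f,b}$ be the following event: round $f$ is completed, and afterwards some consistent leaf carries a clause with two distinct literals that became false in rounds $f-d(b)$ and $f-d(b)-b$.

Fix the first $f-d(b)$ rounds. Each round makes at most $J$ literals false. By weak linearity, at most $J^2$ clauses qualify, and they label at most $J^2r$ leaves. A consistent leaf stays consistent in a round only if the pivot $y$ receives one particular value. By Lemma 3.2, $Z_{f,b}$ thus has conditional probability at most $J^2r\gamma^{-d(b)}$.

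Apply Lemma 3.4 with $\theta=1-1/w$ to the events $Z_{f,b}$, with lag $d(b)$, and to the events "abort in round $f$", with lag $w+1$. Once the walk has ended, further rounds do nothing. Since $\gamma\theta\ge\sqrt2$ and $r\le2^{w/8}$, the relevant sum is at most
$$w^{-2}\theta^{-w-1}+J^2r\,2^{-w/4}\sum_{b\ge0}(b+1)^{-2}\;\le\;3w^{-2}+2J^22^{-w/8}\;\le\;\frac1w.$$
Each completed round assigns a new variable, so the length of the walk is bounded. Hence there is a run in which none of these events occurs. It reaches a leaf after some number $n$ of completed rounds. Let $C$ be the clause of that leaf.

A literal of $C$ that became false in round $f$ has *age* $n-f$. Let $a_1\le\dots\le a_k$ be the ages. The clause $C$ has no true literal and no unassigned variable. By Lemma 3.2(1), it is not protected in round $n+1$. So fewer than $J$ of its variables are live, that is, $a_J\ge w$.

Let $J\le j<k$ and $b=a_{j+1}-a_j$. The final leaf was consistent throughout. If $a_j\ge d(b)$, then $Z_{f,b}$ would occur for $f=n-a_j+d(b)$. Therefore $a_j<w/2+4\log(b+1)$. As $a_j\ge w$, this yields
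$$a_{j+1}\ge b+1>2^{a_j/8}.$$
Since $a_j\ge64$, we get $a_{j+1}/16\ge2^{a_j/16}$. Starting from $a_J/16\ge4=\mathrm{tower}(2)$, we conclude that $n\ge a_k\ge\mathrm{tower}(k-J+2)$.

Finally, $n$ is at most the number of variables. An unsatisfiable $k$-CNF formula has at least $2^k\ge k$ clauses, so $n\le k|F|\le|F|^2$. Thus $|F|\ge\mathrm{tower}(k-J)$. ∎

## 4. Proof of Lemma 3.3

Fix the outcome of the rounds before round $f-w$. Restrict every clause of $F$ to the variables that are still unassigned at that point, and let $G$ consist of the restrictions with at least $J$ literals. Any two distinct literals lie together in at most one clause of $G$.

List the variables $x_1,x_2,\dots$ in the order in which they enter $V_{f-w},\dots,V_f$, omitting rounds with index below $1$. The list is random, and its length is at most
$$\Lambda:=J(w+1)\le2^JJ^{-38}.$$

Suppose the walk aborts in round $f$. Let $X\subseteq G$ consist of the restrictions of the $m$ clauses in $X_f$. Then:

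- **(a)** Every variable of $X$ is on the list.
- **(b)** Every literal of $X$ is false, or is unassigned and has its variable in $V_f$.
- **(c)** $X$ is connected, where two clauses are adjacent if they share a variable.

For (c), Lemma 3.2(1) shows that each clause joining $X_f$ already has a variable in $V_f$. In particular, the first one contains $y$.

A clause has about $2^{-J}$ probability of being nearly false. It can be specified by two places on the list, which gives about $\Lambda^2$ choices, far too many for a union bound. We show that connectivity lowers this to about $\Lambda$ choices per clause. Two points need care. Each clause must be specified *before* its variables receive their values. Also, the clauses of $X$ may overlap so much that they contain too few distinct literals.

### 4.1. Ordering the Clauses

For $C\in X$, let $\tau(C)$ be the second smallest $t$ such that $x_t$ is a variable of $C$. We order any nonempty $Y\subseteq X$ by repeating the following *phase* until all its clauses are taken.

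> Take a remaining clause with smallest $\tau$, the *seed* of the phase. Then, as long as some remaining clause has two variables that occur in clauses already taken, take it.

Ties are broken in a fixed way. The construction has two immediate properties.

- **(P1)** Each clause has at most one variable that occurs in earlier phases. So every clause other than a seed shares a variable with an earlier clause of its own phase.
- **(P2)** If $C$ belongs to the phase with seed $D$, or to a later phase, then $\tau(C)\ge\tau(D)$.

A seed has *cost* $1$ if one of its variables occurs in earlier phases, and cost $2$ otherwise. All other clauses have cost $0$. Let $\mathrm{cost}(Y)$ be the total. Define the *overlap* of $Y$ by
$$\mathrm{ov}(Y)=\sum_{C\in Y}|C|-\Big|\bigcup_{C\in Y}C\Big|,$$
where the union is a set of literals. Weak linearity gives $\mathrm{ov}(Y)\le\binom{|Y|}2$.

**Lemma 4.1.** *At least one of the following holds.*

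1. *Some $Y\subseteq X$ with $|Y|\ge20$ has $\mathrm{cost}(Y)\le|Y|/2$.*
2. *$\mathrm{cost}(X)\le m+1$ and $\mathrm{ov}(X)\le m(9+4\log m)$.*

*Proof.* We first show that $\mathrm{cost}(X)\le m+1$ always holds. While ordering $X$, track the cost so far, minus the number of clauses taken, minus the number of their connected components. This quantity starts at $0$.

A seed of cost $2$ creates a component, and a seed of cost $1$ attaches to exactly one component. In both cases the quantity is unchanged. By (P1), any other clause meets the component of the current phase and at most one further component. So the quantity does not increase. At the end there is one component by (c), and the bound follows.

Now assume that statement 1 fails. We prove $\mathrm{ov}(Y)\le p(9+4\log p)$ for all $Y\subseteq X$ of size $p\ge1$, by induction on $p$. For $p<20$ this follows from $\mathrm{ov}(Y)\le\binom p2$.

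For $p\ge20$ we have $\mathrm{cost}(Y)>p/2$, so $Y$ has more than $p/4$ phases $Y_1,Y_2,\dots$. Each has at most $3p/4+1\le4p/5$ clauses. By (P1) and the induction hypothesis,
$$\mathrm{ov}(Y)\le p+\sum_i\mathrm{ov}(Y_i)\le p+p\big(9+4\log(4p/5)\big)\le p(9+4\log p).\qquad∎$$

### 4.2. Counting Descriptions

A *recipe* of length $p$ is a sequence of $p$ instructions, fixed in advance of the random choices. Instruction $j$ consists of an integer $u_j\ge J$ and two *pointers*. Write $U=\sum_ju_j$. A pointer describes a literal by giving a sign and one of the following:

- a *time* $t\le\Lambda$, which refers to the variable $x_t$;
- a *position* at most $U$, which refers to a variable in the concatenation of the clauses named by earlier instructions, each written in a fixed order.

The *cost* of a recipe is its number of time pointers.

During the walk, the instructions are carried out in order, each as soon as the variables at its times have been listed. Instruction $j$ *names* the unique clause of $G$ containing its two literals. If the pointers do not describe two distinct literals lying in a clause of $G$ of size $u_j$, the recipe is abandoned.

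When a variable first appears in a named clause, it becomes *watched*, provided it is still unassigned. Its *target* is the value that falsifies its literal in that clause. The recipe *succeeds with loss $L$* if, before round $f$, at least $U-L$ watched variables are assigned and every watched variable that is assigned receives its target.

**Lemma 4.2.** *Let $1\le p\le m$ and $E,L\ge0$. The probability that some recipe of length $p$ and cost at most $E$ succeeds with loss $L$ is at most $\Lambda^E2^L(J^52^{-J})^p$.*

*Proof.* Fix a recipe. Let $N$ be the number of watched variables assigned so far. Consider the quantity that equals $\gamma^N$ if all of them received their targets, and $0$ otherwise. In each round, the watched variables and their targets are determined before the values are drawn. By Lemma 3.2(3), the quantity is a supermartingale, and it starts at $1$. So the recipe succeeds with probability at most $\gamma^{L-U}\le2^L\gamma^{-U}$.

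For given $u_1,\dots,u_p$, there are at most $16^pU^{2p}\Lambda^E$ recipes of cost at most $E$, where $16^p$ accounts for the signs and types of the $2p$ pointers. Also
$$U^{2p}\le(pJ)^{2p}e^{2(U-pJ)/J}.$$
Summing over all $u_j\ge J$ gives
$$\sum_{u_1,\dots,u_p}16^pU^{2p}\gamma^{-U}\le\left(\frac{16(pJ)^2\gamma^{-J}}{1-e^{2/J}/\gamma}\right)^{p}\le(96J^42^{-J})^p\le(J^52^{-J})^p.$$
Here we used $p\le J$, $\gamma^{-J}\le2\cdot2^{-J}$ and $e^{2/J}/\gamma\le2/3$. ∎

**Lemma 4.3.** *Suppose the walk aborts in round $f$, and let $Y\subseteq X$ have size $p\ge1$. Then some recipe of length $p$ and cost $\mathrm{cost}(Y)$ succeeds with loss $\mathrm{ov}(Y)+2J+p$.*

*Proof.* Name the clauses of $Y$ in the order of Section 4.1, with $u_j$ their sizes.

- For a seed of cost $2$, use the times of its first two variables on the list.
- For a seed of cost $1$, use the position of its variable in an earlier phase, and the time of one of its first two variables that differs from that variable.
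- For any other clause, use two positions.

By (P2), the phase with seed $D$ is named completely by the moment $x_{\tau(D)}$ is listed. At that moment, only variables preceding $x_{\tau(D)}$ on the list can have been assigned. By (P2) again, each clause of $Y$ therefore has at most one assigned variable when it is named. So at most $p$ variables of $Y$ fail to become watched.

By (b), every watched variable that is assigned receives its target. The family $Y$ has $U-\mathrm{ov}(Y)$ distinct literals, of which at most $2J$ have their variable in $V_f$. The others are false, and thus lie on distinct variables. Hence at least $U-\mathrm{ov}(Y)-2J-p$ watched variables are assigned. ∎

*Proof of Lemma 3.3.* An abort leads to one of the two cases of Lemma 4.1. We bound each with Lemmas 4.2 and 4.3.

In the first case, some recipe of length $20\le p\le m$ and cost at most $p/2$ succeeds with loss $\binom p2+2J+p\le pJ/8$. For a given $p$, this has probability at most
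$$2^{pJ/2}\,2^{pJ/8}\,(J^52^{-J})^p\le2^{-pJ/4}\le2^{-5J}.$$

In the second case, some recipe of length $m$ and cost at most $m+1$ succeeds with loss $m(10+4\log J)+2J$. This has probability at most
$$\Lambda\,2^{2J}\big(\Lambda\cdot2^{10}J^4\cdot J^52^{-J}\big)^m\le2^{3J}J^{-28m}\le2^{-4J},$$
because $m\log J\ge J/4$.

The total is at most $J2^{-5J}+2^{-4J}\le w^{-2}$. ∎

## 5. Open Problems

For large $k$, the logarithm of the smallest resolution tree of any unsatisfiable linear $k$-CNF formula lies between $2^k/k^{41}$ and $2k^22^k$. What is the right power of $k$? Can a carefully designed formula have substantially smaller trees than the random one?

Our walk discards a clause by leaving behind its few leaves, which has no direct counterpart when derived clauses may be reused. Does the second exponent $k-o(k)$ hold for general resolution as well? Finally, what is the trade-off when clauses may share $b\ge2$ variables?

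## References

[1] N. Alon. High girth augmented trees are huge. *J. Combin. Theory Ser. A* 144 (2016), 7–15.

[2] N. Alon, A. Kostochka, B. Reiniger, D. B. West and X. Zhu. Coloring, sparseness, and girth. *Israel J. Math.* 214 (2016), 315–331. arXiv:1412.8002.

[3] J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures Algorithms* 2 (1991), 343–365.

[4] J. S. Miller. Two notes on subshifts. *Proc. Amer. Math. Soc.* 140 (2012), 1617–1622.

[5] W. Pegden. Highly nonrepetitive sequences: winning strategies from the local lemma. *Random Structures Algorithms* 38 (2011), 140–161.

[6] S. Porschen, E. Speckenmeyer and X. Zhao. Linear CNF formulas and satisfiability. *Discrete Appl. Math.* 157 (2009), 1046–1068.

[7] M. Rosenfeld. Another approach to non-repetitive colorings of graphs of bounded degree. *Electron. J. Combin.* 27 (2020), P3.43.

[8] D. Scheder. Unsatisfiable linear $k$-CNFs exist, for every $k$. arXiv:0708.2336.

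[9] D. Scheder. Unsatisfiable linear CNF formulas are large and complex. *STACS 2010*, 621–632. arXiv:0905.1587.
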